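\documentclass[10pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{On the power-log series for products of Gaussian random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulative distribution function (CDF) of a product of $N$ independent standard Gaussian random variables can be expanded in powers and logarithms of its argument.
Stojanac, Suess, and Kliesch computed this expansion, and those for the products of the squares and of the absolute values, from the residue series of a Meijer G-function.
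We give a short real-variable proof of their theorem, for all $N\ge1$ and all positive arguments.
The series arises by iterating a single integral equation, and it converges because a probability density is bounded.
No transform is inverted and no complex analysis is used.
The same argument gives the sign of the truncation error and an explicit bound on its size.

\medskip
\noindent\textbf{Keywords:}
Gaussian random variable, product distribution, power-log series, Picard iteration, error bound

\medskip
\noindent\textbf{AMS subject classifications:}
60E05, 45D05, 62E15, 62E17
\end{abstract}

\section{Introduction and motivation}

A sum of independent Gaussian random variables is again Gaussian, but already the density of a product of two centered ones is a Bessel function with a logarithmic singularity.
Products with more factors occur, for instance, in models of wireless channels and in tensor sensing, see Ref.~\cite{SSK}.
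It is therefore useful to have expansions of their distributions in elementary functions.

The standard tool for products is the Mellin transform~\cite{Epstein}.
It leads to residue series for the densities~\cite{ST66,Lomnicki} and to their representation as Meijer G-functions~\cite{ST70}, and recent work such as Ref.~\cite{GS} takes the same route.
Stojanac, Suess, and Kliesch~\cite[Theorem~3]{SSK} found explicit power-log series for the cumulative distribution functions (CDFs) of
\begin{equation}\label{eq:XYZ}
X\coloneqq\prod_{i=1}^N g_i,\qquad
Y\coloneqq\prod_{i=1}^N g_i^2,\qquad
Z\coloneqq\prod_{i=1}^N |g_i|,
\end{equation}
where $g_1,\dots,g_N$ are independent standard Gaussian random variables.
They write the CDFs as G-functions, apply a residue expansion from the theory of Fox H-functions~\cite{KS}, and evaluate the residues at poles of order $N$ in a chain of four lemmas.
They leave explicit bounds on the truncation error as an open problem.

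The shortest version of this argument known to us inverts the Mellin transform directly and reads off each residue as a Taylor coefficient.
It still needs an inversion theorem, the continuation of the Gamma function to the complex plane, the residue theorem, and estimates along a sequence of receding contours.

In this work, we prove the full theorem without any of these four ingredients.
We use Tonelli's theorem, dominated convergence, and Euler's integral for $\Gamma(s)$ with real $s>0$.
On a logarithmic scale and up to an exponential weight, the density of $Y$ is a function $q$ that satisfies
\[
q=p_0+(-1)^N Jq .
\]
Here $p_0$ is a polynomial, and $J$ is a positive integral operator that maps exponentials to exponentials.
Substituting this equation into itself produces the series term by term.
Since $J$ is positive, the sign of the remainder and a bound on it require no further work.

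Several elements of the argument are known.
The identity~\eqref{eq:fixed}, from which we start, is due to Gaunt~\cite[Eq.~(1.2) with $a=0$]{Gaunt}, who derived it in G-function notation from a Stein characterization; we prove it directly.
The iteration is that of Picard.
Boudabsa, Simon, and Vallois~\cite[Section~2]{BSV} use it, with a similar estimate of the remainder, for integral operators of order less than one, where the iteration starts from a constant.
Generating logarithmic terms by differentiating with respect to an exponent goes back to Frobenius~\cite{Frobenius}.
Our contribution is to split Gaunt's integral so that its iteration gives exactly the series of Ref.~\cite{SSK}, including all constants and an error bound.

\subsection{Simple bound on the density}

We fix $N\in\N=\{1,2,\dots\}$ and define on $\R$
\begin{equation}
\Lambda(y)\coloneqq\exp(-\e^{-y}),\qquad q\coloneqq\Lambda^{*N},
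\end{equation}
where $h^{*N}$ is the convolution of $N$ copies of $h$.
We only convolve non-negative functions, so Tonelli's theorem allows us to reorder the factors freely.
The substitution $w=\e^{-y}$ gives $\int_\R\e^{-sy}\Lambda(y)\dd y=\Gamma(s)$ for $s>0$.
Multiplication by an exponential distributes over convolution, and hence
\begin{equation}\label{eq:tilt}
\bigl(\e^{-s\,\cdot}\Lambda\bigr)^{*N}(y)=\e^{-sy}q(y)
\qquad\text{and}\qquad
\int_\R\e^{-sy}q(y)\dd y=\Gamma(s)^N
\qquad(s>0).
\end{equation}

\begin{proposition}[Density on the logarithmic scale]\label{prop:density}
The random variable $\log(2^N/Y)$ has the density $\pi^{-N/2}\e^{-y/2}q(y)$, and this function is at most $1/4$ for all $y\in\R$.
\end{proposition}

\begin{proof}
The variable $g_i^2/2$ has the density $(\pi w)^{-1/2}\e^{-w}$ on $(0,\infty)$.
Thus $\log(2/g_i^2)$ has the density $\pi^{-1/2}\e^{-y/2}\Lambda(y)$.
Its maximum, attained at $\e^{-y}=1/2$, is $(2\pi\e)^{-1/2}<1/4$.
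Now $\log(2^N/Y)$ is a sum of $N$ independent such variables, so its density is given by~\eqref{eq:tilt} with $s=1/2$.
The bound persists because convolution with a probability density cannot increase a supremum.
\end{proof}

\section{Power-log series expansion by iteration}\label{sec:main}

Equations~\eqref{eq:X}--\eqref{eq:Z} below are Theorem~3 of Ref.~\cite{SSK}, with the coefficients in the form given there.
The estimate~\eqref{eq:error} is an addition.
Empty products are equal to one, and $(2K-1)!!=1\cdot3\cdots(2K-1)$.

\begin{theorem}[Power-log series of the CDFs]\label{thm:main}
Let $N\in\N$, let $g_1,\dots,g_N$ be independent standard Gaussian random variables, and let $X,Y,Z$ be as in~\eqref{eq:XYZ}.
For $u>0$ set
\begin{equation}\label{eq:f}
f_{\nu,\xi}(u)\coloneqq\nu+\frac{1}{2^\xi\,\pi^{N/2}}
\sum_{k=0}^\infty u^{-1/2-k}\sum_{j=0}^{N-1}H_{kj}\,[\log u]^j,
\end{equation}
where, with all $j_r,\ell_i\in\N_0$,
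\begin{align}
H_{kj}&\coloneqq\frac{(-1)^{Nk}}{j!}\sum_{n=j}^{N-1}\Bigl(\frac12+k\Bigr)^{-(n-j+1)}\nonumber\\
&\qquad\cdot\sum_{j_1+\dots+j_N=N-1-n}\ \prod_{r=1}^N
\Biggl\{\sum_{\ell_1+\dots+\ell_{k+1}=j_r}\frac{\Gamma^{(\ell_{k+1})}(1)}{\ell_{k+1}!}
\prod_{i=1}^{k-1}(k-i+1)^{-(\ell_i+1)}\Biggr\}.\label{eq:H}
\end{align}
The series converges for every $u>0$, and for every $t>0$ we have
\begin{align}
\PP(X\le t)=\PP(X\ge-t)&=f_{1/2,1}(2^N/t^2),\label{eq:X}\\
\PP(Y\le t)&=f_{0,0}(2^N/t),\label{eq:Y}\\
\PP(Z\le t)&=f_{0,0}(2^N/t^2).\label{eq:Z}
\end{align}
Moreover, if $K\ge1$ and $S_K(t)$ is the sum of the terms $k=0,\dots,K-1$ of $f_{0,0}(2^N/t)$, then
\begin{equation}\label{eq:error}
\PP(Y\le t)=S_K(t)+(-1)^{NK}R_K(t)
\qquad\text{with}\qquad
0\le R_K(t)\le\frac{t^K}{4K\,[(2K-1)!!]^N}.
\end{equation}
\end{theorem}

For a function $a$ that is smooth near $0$, we write $[x^m]\,a(x)\coloneqq a^{(m)}(0)/m!$ for its $m$-th Taylor coefficient.
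Taking such a coefficient commutes with integration in the following sense: if $\int_\R\e^{|v|/4}|h(v)|\dd v<\infty$, then
\begin{equation}\label{eq:swap}
\int_\R[x^m]\bigl(a(x)\,\e^{\pm xv}\bigr)\,h(v)\dd v
=[x^m]\Bigl(a(x)\int_\R\e^{\pm xv}h(v)\dd v\Bigr),
\end{equation}
and the left-hand side converges absolutely.
Indeed, for $|x|\le1/4$ the exponential series can be integrated termwise by dominated convergence.
This settles the case $a=1$, and the product rule gives the general case.

For $k\in\N_0$, $|x|<1$, and $y\in\R$ we define
\begin{equation}
A_k(x)\coloneqq\frac{\Gamma(1+x)}{\prod_{i=1}^k(i-x)},
\qquad
p_k(y)\coloneqq[x^{N-1}]\bigl(A_k(x)^N\e^{(x-k)y}\bigr).
\end{equation}
Note that $p_k(y)$ is $\e^{-ky}$ times a polynomial in $y$.
We obtain Theorem~\ref{thm:main} by integrating the following expansion of $q$, which we prove afterwards.

\begin{theorem}[Expansion of the density]\label{thm:q}
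For every $K\ge1$,
\begin{equation}\label{eq:q}
q=\sum_{k=0}^{K-1}(-1)^{Nk}p_k+(-1)^{NK}r_K,
\qquad\text{where}\qquad
0\le r_K(y)\le\frac{\pi^{N/2}\,\e^{(1/2-K)y}}{4\prod_{i=1}^K(i-\frac12)^N}
\end{equation}
for all $y\in\R$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=2^N/t$.
By Proposition~\ref{prop:density},
\[
\PP(Y\le t)=\pi^{-N/2}\int_{\log u}^\infty\e^{-y/2}q(y)\dd y .
\]
We insert~\eqref{eq:q}.
Apart from its sign $(-1)^{NK}$, the remainder contributes
\begin{equation}\label{eq:R}
0\le R_K(t)\coloneqq\pi^{-N/2}\int_{\log u}^\infty\e^{-y/2}r_K(y)\dd y
\le\frac{u^{-K}}{4K\prod_{i=1}^K(i-\frac12)^N}
=\frac{t^K}{4K\,[(2K-1)!!]^N}.
\end{equation}
For the $k$-th term, we apply~\eqref{eq:swap} with $h(v)=\e^{-(k+1/2)v}\mathbf 1_{\{v>\log u\}}$ and get
\begin{equation}\label{eq:term}
(-1)^{Nk}\int_{\log u}^\infty\e^{-y/2}p_k(y)\dd y
=(-1)^{Nk}\,u^{-1/2-k}\,[x^{N-1}]\Bigl(\frac{u^x}{\frac12+k-x}\,A_k(x)^N\Bigr).
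\end{equation}
It remains to multiply out.
The exponential series and the geometric series $(c-x)^{-1}=\sum_{\ell\ge0}c^{-(\ell+1)}x^\ell$ give
\begin{align}
[x^n]\,\frac{u^x}{\frac12+k-x}
&=\sum_{j=0}^n\frac{[\log u]^j}{j!}\Bigl(\frac12+k\Bigr)^{-(n-j+1)},\label{eq:c1}\\
[x^m]\,A_k(x)
&=\sum_{\ell_1+\dots+\ell_{k+1}=m}\frac{\Gamma^{(\ell_{k+1})}(1)}{\ell_{k+1}!}
\prod_{i=1}^{k}(k-i+1)^{-(\ell_i+1)}.\label{eq:c2}
\end{align}
The factor with $i=k$ in~\eqref{eq:c2}, if present, equals one.
So the braces in~\eqref{eq:H} contain $[x^{j_r}]\,A_k(x)$, and the whole second line of~\eqref{eq:H} is $[x^{N-1-n}]\,A_k(x)^N$.
Multiplying this by~\eqref{eq:c1} and summing over $n=0,\dots,N-1$ shows that~\eqref{eq:term} equals $u^{-1/2-k}\sum_{j=0}^{N-1}H_{kj}[\log u]^j$.
This proves~\eqref{eq:error}.

Since $(2K-1)!!\ge K!$, we have $R_K(t)\to0$ as $K\to\infty$.
Hence the series converges and~\eqref{eq:Y} holds.
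Finally, $Z^2=Y$ gives~\eqref{eq:Z}.
As $X$ is symmetric and $|X|=Z$, we have $\PP(X\le t)=\PP(X\ge-t)=\frac12+\frac12\PP(Z\le t)$, which is~\eqref{eq:X}.
\end{proof}

Theorem~\ref{thm:q} rests on one identity for the operator
\begin{equation}
(Jh)(y)\coloneqq\int_y^\infty\frac{(v-y)^{N-1}}{(N-1)!}\,\e^{-v}h(v)\dd v .
\end{equation}

\begin{lemma}[Integral equation]\label{lem:equation}
We have $q=p_0+(-1)^NJq$.
\end{lemma}

\begin{proof}
Since $\Lambda'(y)=\e^{-y}\Lambda(y)$ and $\Lambda(-\infty)=0$, we have $\Lambda=\mathbf 1_{(0,\infty)}*(\e^{-\,\cdot}\Lambda)$.
We take the $N$-th convolution power of both sides.
That of $\mathbf 1_{(0,\infty)}$ is $z^{N-1}/(N-1)!$ for $z>0$ and zero otherwise, so~\eqref{eq:tilt} yields
\begin{equation}\label{eq:fixed}
q(y)=\int_{-\infty}^y\frac{(y-v)^{N-1}}{(N-1)!}\,\e^{-v}q(v)\dd v .
\end{equation}
Now consider the same integral over all of $\R$.
We may use~\eqref{eq:swap} with $h(v)=\e^{-v}q(v)$, because~\eqref{eq:tilt} gives $\int_\R\e^{|v|/4}h(v)\dd v\le\Gamma(3/4)^N+\Gamma(5/4)^N$.
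The integral over $\R$ therefore converges absolutely and equals
\[
[x^{N-1}]\int_\R\e^{x(y-v)}\e^{-v}q(v)\dd v
=[x^{N-1}]\bigl(\e^{xy}\,\Gamma(1+x)^N\bigr)=p_0(y).
\]
The part over $(y,\infty)$ is $(-1)^{N-1}(Jq)(y)$, and subtracting it gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
The substitution $v=y+z$ shows that
\begin{equation}\label{eq:Jexp}
J\bigl(\e^{-s\,\cdot}\bigr)(y)=(s+1)^{-N}\e^{-(s+1)y}\qquad(s>-1).
\end{equation}
With $s=k-x$, this says that $J$ maps $A_k(x)^N\e^{(x-k)y}$ to $A_{k+1}(x)^N\e^{(x-k-1)y}$.
We take the coefficient of $x^{N-1}$, using~\eqref{eq:swap} with $h(v)=(v-y)^{N-1}\e^{-(k+1)v}\mathbf 1_{\{v>y\}}$, and obtain
\[
Jp_k=p_{k+1}.
\]
Next, $J$ preserves pointwise inequalities, and $0\le q(y)\le\frac14\pi^{N/2}\e^{y/2}$ by Proposition~\ref{prop:density}.
Applying~\eqref{eq:Jexp} with $s=-\frac12,\frac12,\dots,K-\frac32$ shows that $r_K\coloneqq J^Kq$ is finite and satisfies the bounds in~\eqref{eq:q}.
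Applying $J^k$ to Lemma~\ref{lem:equation} gives $r_k=p_k+(-1)^Nr_{k+1}$, where $r_0=q$.
The expansion follows by induction on $K$.
\end{proof}

\begin{remark}
For $N=1$ and $w=\e^{-y}$, Lemma~\ref{lem:equation} reads $\e^{-w}=1-\int_0^w\e^{-z}\dd z$.
Its iteration is the familiar derivation of the exponential series, and~\eqref{eq:Y} becomes the Taylor series of the error function.
\end{remark}

\section{Error bounds for the truncated series}

The proof of the main theorem is complete, and we now record what else it says about the truncations.
We state the results for $Y$.
For $Z$ and $X$, the error after $K$ terms has the same sign, and its size is $R_K(t^2)$ and $R_K(t^2)/2$, respectively.

\begin{corollary}[One-sided approximations]
Let $t>0$ and $K\ge1$.
If $N$ is even, then $S_K(t)\le\PP(Y\le t)$.
If $N$ is odd, then $S_{2K}(t)\le\PP(Y\le t)\le S_{2K-1}(t)$.
\end{corollary}

\begin{proof}
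Both statements follow from the sign $(-1)^{NK}$ in~\eqref{eq:error}.
\end{proof}

For small $t$, a better estimate of $q$ improves the bound in~\eqref{eq:error}.

\begin{proposition}[Refined error bound]\label{prop:refined}
For $N,K\ge1$, $t>0$, $u=2^N/t$, and every $\theta\in(0,1)$,
\begin{equation}\label{eq:refined}
R_K(t)\le\frac{A_K(\theta)^N}{\pi^{N/2}\,\theta^{N-1}}\cdot\frac{u^{\theta-K-1/2}}{K+\frac12-\theta}.
\end{equation}
\end{proposition}

\begin{proof}
For $z\ge0$ we have $z^{N-1}/(N-1)!\le\theta^{1-N}\e^{\theta z}$.
Together with~\eqref{eq:fixed} and~\eqref{eq:tilt}, this gives $q(y)\le\theta^{1-N}\Gamma(1+\theta)^N\e^{\theta y}$.
By~\eqref{eq:Jexp}, it follows that $r_K(y)\le\theta^{1-N}A_K(\theta)^N\e^{(\theta-K)y}$.
Inserting this into the integral in~\eqref{eq:R} proves the claim.
\end{proof}

\begin{remark}
Fix $N$ and $K$ and let $t\to0$.
With $\theta=1/\log u$, the bound~\eqref{eq:refined} is of order $u^{-K-1/2}[\log u]^{N-1}$.
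This is the exact order of the error.
Indeed, by~\eqref{eq:error}, $(-1)^{NK}R_K(t)$ differs from the term $k=K$ of the series by $O(u^{-K-1})$, and so
\[
R_K(t)\sim\frac{|H_{K,N-1}|}{\pi^{N/2}}\,u^{-K-1/2}[\log u]^{N-1}
=\frac{u^{-K-1/2}\,[\log u]^{N-1}}{\pi^{N/2}\,(N-1)!\,(K+\frac12)\,(K!)^N}.
\]
\end{remark}

\section{Conclusion and outlook}

We have derived the power-log series for the CDFs of $X$, $Y$, and $Z$ from one integral equation on the real line.
The derivation also explains the coefficients~\eqref{eq:H}.
The derivatives of the Gamma function come from the polynomial $p_0$, each application of $J$ supplies one factor $(i-x)^{-N}$, and the powers of $\frac12+k$ come from integrating the density.

In Ref.~\cite{SSK}, cancellation among the summands was identified as the main obstacle to error bounds.
It plays no role here, since $R_K(t)$ is the integral of a non-negative function.
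For a fixed number of terms, however, our bounds grow with $t$ and eventually say nothing about the upper tail.
Estimates that are tight uniformly in $t$ and $N$ would need a further argument.

\begin{thebibliography}{10}

\bibitem{SSK}
\v{Z}.~Stojanac, D.~Suess, and M.~Kliesch,
\emph{On products of Gaussian random variables},
arXiv:1711.10516 (2017).

\bibitem{Epstein}
B.~Epstein,
\emph{Some applications of the Mellin transform in statistics},
Ann. Math. Statist. \textbf{19}, 370 (1948).

\bibitem{ST66}
M.~D. Springer and W.~E. Thompson,
\emph{The distribution of products of independent random variables},
SIAM J. Appl. Math. \textbf{14}, 511 (1966).

\bibitem{Lomnicki}
Z.~A. Lomnicki,
\emph{On the distribution of products of random variables},
J. Roy. Statist. Soc. Ser. B \textbf{29}, 513 (1967).

\bibitem{ST70}
M.~D. Springer and W.~E. Thompson,
\emph{The distribution of products of beta, gamma and Gaussian random variables},
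SIAM J. Appl. Math. \textbf{18}, 721 (1970).

\bibitem{GS}
R.~E. Gaunt and H.~L. Sutcliffe,
\emph{The distribution of the ratio of products of independent zero mean normal random variables},
arXiv:2601.12997 (2026).

\bibitem{KS}
A.~A. Kilbas and M.~Saigo,
\emph{H-Transforms: Theory and Applications}
(Chapman \& Hall/CRC, Boca Raton, 2004), Chap.~1.

\bibitem{Gaunt}
R.~E. Gaunt,
\emph{A probabilistic proof of some integral formulas involving the Meijer G-function},
arXiv:1602.08143 (2016).

\bibitem{BSV}
L.~Boudabsa, T.~Simon, and P.~Vallois,
\emph{Fractional extreme distributions},
arXiv:1908.00584 (2019).

\bibitem{Frobenius}
G.~Frobenius,
\emph{Ueber die Integration der linearen Differentialgleichungen durch Reihen},
J. Reine Angew. Math. \textbf{76}, 214 (1873).

\end{thebibliography}

\end{document}
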